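# Exact Stepsize Conditions for Two Families of Unrelaxed Periodic Forward-Backward Solvers

Claude

*Autonomous unpublished manuscript*

The problem under study is

$$\underset{x\in\mathbb{R}^p}{\text{minimize}}\ \ F(x)=f(x)+\frac12\|Hx-y\|^2, \tag{1.1}$$

with $f\in\Gamma_0(\mathbb{R}^p)$ (proper, lower semicontinuous and convex), $y\in\mathbb{R}^q$ and $H\in\mathbb{R}^{q\times p}\setminus\{0\}$. Algorithm 1 is the periodic method of [PFBS], with positive steps $(\gamma_i)_{1\le i\le m}$ and all relaxation parameters equal to one.

> **Algorithm 1:** unrelaxed $m$-periodic forward-backward algorithm
>
> Choose $x_1\in\mathbb{R}^p$.
> **for** $n=1,2,\dots$ **do**
> $\quad x_{0,n}=x_n$;
> $\quad x_{i,n}=\operatorname{prox}_{\gamma_i f}\big(x_{i-1,n}-\gamma_iH^\top(Hx_{i-1,n}-y)\big)$ for $i=1,\dots,m$;
> $\quad x_{n+1}=x_{m,n}$;
> **end**

Let $\beta_-$ and $\beta_+$ be the smallest and largest eigenvalues of $H^\top H$. The main result [PFBS, Theorem 1.3.6] proves convergence for a constant step $\gamma<2/\beta_+$, and also for $\gamma=2/\beta_+$ when $m$ is even. We replace this sufficient condition by necessary and sufficient ones for two families of steps.

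- **Two arbitrary steps** (Theorem 1.3.1). The iterates converge for every $f$ such that (1.1) has a solution if and only if $-1<(1-\gamma_1\beta)(1-\gamma_2\beta)\le1$ on $[\beta_-,\beta_+]$. Even when $\beta_-=0$, the mean step can approach $4/\beta_+$, which is twice the bound of [PFBS].
- **Any period, with $m-1$ steps equal to $1/\beta_+$** (Theorem 1.4.2). We find the exact threshold for the remaining step whenever $\beta_-<\beta_+$. For $\beta_-=0$ it equals $(\sqrt2+\sqrt{m-1})^2/\beta_+$.

Both regions contain steps that fail for general smooth convex data terms (Remark 1.2.4). Unlike [PFBS], we do not treat relaxation and make no claim of averagedness. Arbitrary steps with $m\ge3$ are not characterized.

## § 1.1 General notation

Set $M=H^\top H$, $N=I_p-M$ and $g=\frac12\|H\cdot-y\|^2$. For a positive semidefinite matrix $U$, write $\|x\|_U^2=\langle x,Ux\rangle$. The polynomial associated with the steps is

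$$\chi(\beta)=\prod_{i=1}^m(1-\gamma_i\beta).$$

Extend the steps periodically and let $\mathcal T_j=\operatorname{prox}_{\gamma_jf}\circ(\mathrm{Id}-\gamma_j\nabla g)$. We list all the inner iterates as $z_0=x_1$ and $z_j=\mathcal T_jz_{j-1}$, so that $x_{i,n}=z_{(n-1)m+i}$. For $j\ge1$, define

$$d_j=z_j-z_{j-1},\qquad s_j=-\frac{d_j}{\gamma_j}-\nabla g(z_{j-1}),\qquad D_j(z)=f(z)-f(z_j)-\langle s_j,z-z_j\rangle .$$

Then $s_j\in\partial f(z_j)$, and hence $D_j\ge0$.

**Definition 1.1.1** Fix $H$ and $y$. The steps are *convergent* if $(x_n)_{n\ge1}$ converges for every $x_1$ and every $f\in\Gamma_0(\mathbb{R}^p)$ such that (1.1) has a solution. They are *minimizing* if, in addition, the limit always solves (1.1).

**Remark 1.1.2** If $(x_n)$ converges, then by continuity each $(x_{i,n})_n$ has a limit $\overline x_i$, and $\overline x_i=\mathcal T_i\overline x_{i-1}$ with $\overline x_0=\overline x_m$. These equations are the variational inequalities of [PFBS, Problem 1.1.1]. Convergent steps thus give the same conclusion on the iterates as [PFBS, Theorem 1.3.6]. For minimizing steps, all the $\overline x_i$ equal one solution to (1.1).

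For $c>0$, replacing $(f,H,y,\gamma_i)$ by $(cf,\sqrt cH,\sqrt cy,\gamma_i/c)$ changes neither the iterates nor the products $\gamma_i\beta_\pm$. We call this operation *rescaling*.

## § 1.2 Preliminary results

The identity below is the quadratic case of the usual proximal gradient inequality; compare [Beck and Teboulle, 2009, Lemma 2.3].

**Proposition 1.2.1** *For every $j\ge1$ and $z\in\operatorname{dom}f$,*

$$F(z)-F(z_j)=D_j(z)+\frac1{\gamma_j}\langle d_j,z_j-z\rangle+\frac12\|z-z_{j-1}\|_M^2-\frac12\|d_j\|_M^2 . \tag{1.2}$$

*Moreover,*

$$\frac1{\gamma_{j+1}}\|d_{j+1}\|^2\le\big\langle(\gamma_j^{-1}I_p-M)d_j,d_{j+1}\big\rangle . \tag{1.3}$$

*Proof.* Expanding $g$ at $z_{j-1}$ gives

$$g(z)-g(z_j)=\langle\nabla g(z_{j-1}),z-z_j\rangle+\tfrac12\|z-z_{j-1}\|_M^2-\tfrac12\|d_j\|_M^2 .$$

Adding $f(z)-f(z_j)=D_j(z)+\langle s_j,z-z_j\rangle$ yields (1.2). Inequality (1.3) is the monotonicity relation $\langle s_{j+1}-s_j,d_{j+1}\rangle\ge0$. □

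The next necessary conditions involve the whole interval $[\beta_-,\beta_+]$, and not only the eigenvalues of $M$.

**Proposition 1.2.2** *If the steps are convergent, then $-1<\chi\le1$ on $[\beta_-,\beta_+]$. If they are minimizing, then $|\chi|<1$ on $[\beta_-,\beta_+]\setminus\{0\}$.*

*Proof.* We have $\chi(0)=1$. For a nonzero $\beta\in[\beta_-,\beta_+]$, take a unit vector $e$ with $\|e\|_M^2=\beta$, and let $f$ be the indicator function of $\mathbb Re$. Then (1.1) has a unique solution $\overline x$, and $\mathcal T_ix-\overline x=(1-\gamma_i\beta)(x-\overline x)$ for $x\in\mathbb Re$. For $x_1=\overline x+e$ we get $x_{n+1}=\overline x+\chi(\beta)^ne$, and both claims follow. □

We shall also use a standard quasi-Fejér argument, see [Bauschke and Combettes, 2017, Chapter 5].

**Proposition 1.2.3** *If (1.1) has a solution and $\sum_j\|d_j\|^2<+\infty$, then $(z_j)$ converges to a solution.*

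*Proof.* For any solution $\overline x$, (1.2) implies

$$\tfrac12\|z_j-\overline x\|^2+\gamma_j\big(F(z_j)-F(\overline x)\big)\le\tfrac12(1-\gamma_j\beta_-)\|z_{j-1}-\overline x\|^2+\tfrac12\gamma_j\beta_+\|d_j\|^2 . \tag{1.4}$$

Hence $\|z_j-\overline x\|$ converges and $F(z_j)\to\min F$. The sequence has a cluster point, which is a solution by lower semicontinuity. Taking this point as $\overline x$ proves the claim. □

**Remark 1.2.4** Long steps are known to be useful for general smooth convex functions. Periodic patterns are studied in [Grimmer, 2024]. The silver schedule of [Altschuler and Parrilo, 2025] was extended to proximal gradient descent in [Bok and Altschuler, 2025], and its rate is optimal for gradient descent with predetermined steps [Ye and Liu, 2026; Jeong and Hong, 2026].

Any theorem valid for all such functions is limited by the familiar Huber example, see [Drori and Teboulle, 2014]. On $\mathbb R$, take $f=0$ and a smooth term whose gradient is the projection onto $[-1,1]$. Let $s=\gamma_1+\dots+\gamma_{m-1}$. If $\gamma_m\ge2+s$, then one period exchanges the points $\pm(\gamma_m+s)/2$. For $1$-Lipschitz gradients, each step must therefore be less than $2$ plus the sum of the others.

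For $m=2$, convergence to minimizers also requires $(\gamma_1-1)(\gamma_2-1)<1$. Comparing the smaller step with $\sqrt2$, the two restrictions give $\gamma_1+\gamma_2<2+2\sqrt2$. The table compares the limits for $\beta_-=0$ and $\beta_+=1$.

| | Necessary for general smooth terms | Exact supremum for (1.1) |
|---|---|---|
| $\gamma_1+\gamma_2$, for $m=2$ | $<2+2\sqrt2$ | $8$ |
| $\gamma_m$, after $m-1$ unit steps | $<m+1$ | $m+1+2\sqrt{2m-2}$ |

The comparison is for these two families. For large $m$, silver schedules use many long steps and have a larger mean step.

## § 1.3 Period two with arbitrary stepsizes

### 1.3.1 Notation

In this section $m=2$. We set

$$A=\frac{\max\{\gamma_1,\gamma_2\}}{\gamma_1+\gamma_2},\qquad B=1-A,\qquad\delta=A-B,\qquad\sigma=2\sqrt{AB},\qquad\psi(\beta)=2AB-\beta(1-\beta).$$

Thus $2A=1+\delta$, $2B=1-\delta$ and $\delta^2+\sigma^2=1$, with $0\le\delta<1$.

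### 1.3.2 Main results

For period two, the conditions of Proposition 1.2.2 are also sufficient.

**Theorem 1.3.1** *Let $m=2$ and $\gamma_1,\gamma_2>0$ in Algorithm 1.*

*(i) The steps are convergent if and only if*

$$(\forall\beta\in[\beta_-,\beta_+])\qquad-1<(1-\gamma_1\beta)(1-\gamma_2\beta)\le1 . \tag{1.5}$$

*(ii) The steps are minimizing if and only if (1.5) holds and $\beta_+<\gamma_1^{-1}+\gamma_2^{-1}$. Equivalently, $|\chi|<1$ on $[\beta_-,\beta_+]\setminus\{0\}$.*

**Remark 1.3.2** For $\gamma_1=\gamma_2=\gamma$, the theorem says that $(z_j)$ converges if $\gamma<2/\beta_+$, and that $(z_{2j})$ and $(z_{2j+1})$ converge if $\gamma=2/\beta_+$. This recovers the unrelaxed convergence statement of [PFBS, Theorem 1.3.6] for every $m$.

Unequal steps are handled in [PFBS, Section 1.4] through the averagedness criterion of [Combettes and Pesquet, 2018]. When $\beta_-=0$, that criterion forces both steps to be at most $2/\beta_+$, by [PFBS, Proposition 1.4.1(i)]. Theorem 1.3.1(ii) allows, for example, $(\gamma_1,\gamma_2)=(1.18,\,6.5)/\beta_+$.

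**Remark 1.3.3** If $\beta_->0$, the two Chebyshev steps of [Young, 1953] satisfy $|\chi|<1$ on $[\beta_-,\beta_+]$, so they are minimizing. This holds although a single period need not be a contraction, as observed in [Bok and Altschuler, 2025, Section 1]. Cyclic long steps for constrained least squares were proposed in [Setzer et al., 2013]. That paper stresses the difficulty of proving convergence and analyzes a two-step cycle in the plane with projection onto a ball.

The longer steps also improve the linear rate.

**Corollary 1.3.4** *Let $m=2$ and $h_i=\gamma_i\beta_+$.*

*(i) If $\beta_-=0$, the supremum of $h_1+h_2$ over minimizing steps is $8$.*

*(ii) Suppose that $h_1h_2<h_1+h_2$ and $(h_1+h_2)^2<8h_1h_2$. There is a constant $C$, depending only on $(h_1,h_2)$, with the following property. If $\beta_->0$ and $\kappa=\beta_+/\beta_-$, then for every $f\in\Gamma_0(\mathbb R^p)$ and every $x_1$, the solution $\overline x$ to (1.1) satisfies*

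$$\limsup_{n\to+\infty}\|x_n-\overline x\|^{1/n}\le1-\frac{h_1+h_2}{\kappa}+\frac{C}{\kappa^2}.$$

In (ii), $h_1+h_2$ can be arbitrarily close to $8$. Two iterations with the best constant step have worst-case factor $\big(\frac{\kappa-1}{\kappa+1}\big)^2=1-4/\kappa+O(\kappa^{-2})$.

### 1.3.3 Proofs

We rescale so that $\gamma_1^{-1}+\gamma_2^{-1}=1$. The steps then alternate between $1/B$, which we call long, and $1/A$. If they are equal, we call the even-indexed ones long. Since $\chi(\beta)=1-\beta(1-\beta)/(AB)$, condition (1.5) becomes

$$\beta_+\le1\quad\text{and}\quad\psi>0\ \text{ on }[\beta_-,\beta_+]. \tag{1.6}$$

Under this condition $N$ is positive semidefinite.

#### Preliminary results

We combine five instances of (1.2) into a Lyapunov inequality. Weighting convexity inequalities in this way is the technique of performance estimation [Drori and Teboulle, 2014] and of multiplier theory [Zames and Falb, 1968; Lessard et al., 2016]. The task here is to find weights for every case allowed by (1.6).

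Given $w,k\ge0$, put

$$\tau=w+k,\qquad X=A(1+k)-\frac\beta2,\qquad c_1=\tau A+k(\beta-B),\qquad c_2=\tau\beta-wA,$$

and define a quadratic form on $\mathbb R^3$ by

$$R_\beta(v,u,v')=Xu^2+(c_1v+c_2v')u+k(\beta-B)vv'+\Big(B-\frac{(1-\tau)\beta}2\Big)v^2+\frac{\tau\beta}2v'^2 .$$

**Proposition 1.3.5** *Assume (1.6). There exist $w\in[0,1[$, $k\ge0$, $\varepsilon>0$ and an affine function $S:\mathbb R\to\mathbb R$ such that, for all $\beta\in[\beta_-,\beta_+]$ and $(v,u,v')\in\mathbb R^3$,*

$$R_\beta(v,u,v')+S(\beta)(v^2-v'^2)\ge\varepsilon(1-\beta)(v^2+u^2+v'^2). \tag{1.7}$$

*If $\delta<\sigma$, these objects can be chosen to depend only on $\delta$, with $\tau=\delta$.*

*Proof.* Both sides of (1.7) are affine in $\beta$. It is enough to obtain (1.7) at the two ends of an interval containing $[\beta_-,\beta_+]$, with the same $w$ and $k$, and then to interpolate the two values of $S$.

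Fix $\beta\in[0,1]$ with $X>0$, and set $\eta=2A-\beta>0$. Complete the square in $u$, and expand the remainder in the basis $(v+v')^2$, $(v-v')^2$, $v^2-v'^2$. For a suitable real number $S(\beta)$, the left-hand side of (1.7) becomes

$$X\Big(u+\frac{c_1v+c_2v'}{2X}\Big)^2+\frac{\Delta_+(\beta)}{16X}(v+v')^2+\frac{\Delta_-(\beta)}{16X}(v-v')^2,$$

where

$$\begin{aligned}
\Delta_+(\beta)&=2X\big(2B(1-k)+(2\tau+2k-1)\beta\big)-\big(k\delta+(\tau+k)\beta\big)^2,\\
\Delta_-(\beta)&=2X\big(2B(1+k)+(2w-1)\beta\big)-(w\eta+k\delta)^2 .
\end{aligned}$$

So we need $\Delta_\pm>0$ at an endpoint $\beta<1$, and $\Delta_\pm\ge0$ at the endpoint $\beta=1$. With the choices below, $X>0$ except when $\beta=1$ and $\delta=w=k=0$. In that case $R_1=0$, and $S(1)=0$ works.

Expanding both sides, with $A+B=1$, gives the identity

$$\eta^2\Delta_-(\beta)=8X^2\psi(\beta)-E(\beta)^2,\qquad E(\beta)=2X\beta-(w\eta+k\delta)\eta . \tag{1.8}$$

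When $w=\delta-k$, we also have

$$\begin{aligned}
\Delta_+(\beta)&=(1-\beta)\big((1-\beta)(\sigma^2-k^2)+\beta(2\delta+4Ak)\big),\\
\Delta_-(1)&=\delta^2\sigma^2-4A^2k^2,\\
\Delta_-(0)&=\sigma^2(1+k)^2-(2A\delta-k)^2,\\
E(\beta)&=k\big(2A-\beta(1-\beta)\big)-2A\eta(\delta-\beta).
\end{aligned}$$

Set $\overline k=\delta\sigma/(1+\delta)$, so that $\overline k\le\delta$ and $\overline k<\sigma$. If $0\le k\le\overline k$ and $w=\delta-k$, the first two formulas show that

$$w\in[0,1[,\qquad\Delta_+>0\ \text{ on }[0,1[,\qquad\Delta_\pm(1)\ge0 . \tag{1.9}$$

If $\delta\ge\sigma$, then $\psi(1/2)=\sigma^2/2-1/4\le0$, and so $1/2\notin[\beta_-,\beta_+]$. The following three cases are therefore exhaustive.

**(i) $\delta<\sigma$.** Use the interval $[0,1]$, with $k=\overline k$ and $w=\delta-k$. By (1.9), only $\Delta_-(0)>0$ remains to be checked. We have

$$\sigma+k(1+\sigma)=\sigma+\delta\sigma\,\frac{1+\sigma}{1+\delta}>\delta+\delta^2=2A\delta .$$

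Hence $\sigma(1+k)>2A\delta-k\ge0$, as required.

**(ii) $\delta\ge\sigma$ and $\beta_+<1/2$.** Use the interval $[0,\beta_+]$, with $k=0$ and $w=\beta_+/(2A-\beta_+)\in\,]0,1[$. Then $E(\beta_+)=0$, so (1.8) gives $\Delta_-(\beta_+)>0$.

Since $\delta\ge1/\sqrt2$, we have $(2-\sqrt2)A\ge1/2$, and thus $2A-\beta_+\ge\sqrt2A$. It follows that

$$4A^2w^2\le2\beta_+^2\le2\beta_+(1-\beta_+)<4AB,$$

which means that $\Delta_-(0)>0$. Finally, $\Delta_+-\Delta_-=w^2(\eta^2-\beta^2)\ge0$ on $[0,\beta_+]$.

**(iii) $\delta\ge\sigma$ and $\beta_->1/2$.** Use the interval $[\beta_0,1]$, where $\beta_0=\min\{\beta_-,\delta\}\in\,]1/2,1[$. Because $\psi(\delta)=2B^2>0$, we have $\psi(\beta_0)>0$. Let $l=1-\beta_0$, so that $l<\beta_0$ and $\beta_0l<2AB$. Choose

$$k=\frac{2A(\delta+l)(\delta-\beta_0)}{2A-\beta_0l}\ge0,\qquad w=\delta-k .$$

Then $E(\beta_0)=0$, and (1.8) gives $\Delta_-(\beta_0)>0$.

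By (1.9), it remains to prove $k\le\overline k$. From $\delta^2=1-4AB<1-2\beta_0l=\beta_0^2+l^2$, we obtain

$$(\delta+l)(\delta-\beta_0)\le\delta^2-\beta_0^2<l^2<2AB .$$

Also, $2A-\beta_0l>2A-2AB=2A^2$. Therefore $k<2B=\sigma^2/(1+\delta)\le\overline k$. □

We now apply (1.7) along the iterates. For each index $j\ge2$ of a long step, define

$$V_j=(1+\tau)F(z_{j-1})-\tau F(z_j)+\langle d_j,S(M)d_j\rangle-\min F .$$

**Proposition 1.3.6** *Assume that (1.6) holds and that (1.1) has a solution. Then $V_j\ge0$ and*

$$V_j-V_{j+2}\ge D_j(z_{j-1})+(1-w)D_{j+1}(z_j)+\varepsilon\sum_{i=j}^{j+2}\|d_i\|_N^2 . \tag{1.10}$$

*Consequently,*

$$\sum_{i\ge2}\big(\|d_i\|_N^2+D_i(z_{i-1})\big)<+\infty . \tag{1.11}$$

*Proof.* Let $z\in\operatorname{dom}f$, and work in an orthonormal eigenbasis of $M$. Along a basis vector with eigenvalue $\beta$, let $v$, $u$ and $v'$ be the coordinates of $d_j$, $d_{j+1}$ and $z-z_{j+1}$.

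By (1.2), each difference in the table equals its remainder plus the sum, over all coordinates, of its quadratic term.

| Weight | Difference | Remainder | Quadratic term |
|---|---|---|---|
| $1$ | $F(z_{j-1})-F(z_j)$ | $D_j(z_{j-1})$ | $(B-\frac\beta2)v^2$ |
| $1-w$ | $F(z_j)-F(z_{j+1})$ | $D_{j+1}(z_j)$ | $(A-\frac\beta2)u^2$ |
| $\tau$ | $F(z_{j-1})-F(z_{j+1})$ | $D_{j+1}(z_{j-1})$ | $Au(u+v)+\frac\beta2(v^2-u^2)$ |
| $w$ | $F(z)-F(z_{j+1})$ | $D_{j+1}(z)$ | $(\beta-A)uv'+\frac\beta2v'^2$ |
| $k$ | $F(z)-F(z_j)$ | $D_j(z)$ | $(\beta-B)v(u+v')+\frac\beta2(u+v')^2$ |

The weighted quadratic terms add up to $R_\beta(v,u,v')$. The weighted differences add up to

$$(1+\tau)F(z_{j-1})-\tau F(z_j)-(1+\tau)F(z_{j+1})+\tau F(z).$$

Discard the last three remainders, which are nonnegative, and apply (1.7) in each coordinate. The choice $z=z_{j+2}$ gives (1.10). The choice $z=z_{j+1}$, for which $v'=0$, gives $V_j\ge F(z_{j+1})-\min F\ge0$. Since $w<1$, summing (1.10) yields (1.11). □

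#### Proof of Theorem 1.3.1

*Proof.* Necessity follows from Proposition 1.2.2. Assume (1.6), and suppose that (1.1) has a solution. If $\beta_+<1$, then $N$ is positive definite, so (1.11) and Proposition 1.2.3 show that $(z_j)$ converges to a solution. This proves (ii).

It remains to prove (i) when $\beta_+=1$. We first show that the points

$$\widehat z_j=z_{j-1}+\frac{d_j}{\gamma_j}\in[z_{j-1},z_j]$$

converge to a solution. Let $\overline x$ be any solution and let $\overline s=-\nabla g(\overline x)\in\partial f(\overline x)$. Define

$$\varphi(z)=f(z)-f(\overline x)-\langle\overline s,z-\overline x\rangle\ge0,\qquad e_j=s_j-\overline s,\qquad r_j=\varphi(z_j)+D_j(\overline x)\ge0 .$$

From these definitions, $e_j=-Nd_j/\gamma_j-M(\widehat z_j-\overline x)$ and

$$(\forall z\in\operatorname{dom}f)\qquad\langle e_j,z-\overline x\rangle=\varphi(z)+D_j(\overline x)-D_j(z). \tag{1.12}$$

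For $j\ge2$, using (1.12) at $z_j$ and at $z_{j-1}$ gives

$$\gamma_j\langle e_j,\widehat z_j-\overline x\rangle\ge r_j-(\gamma_j-1)D_j(z_{j-1}).$$

In addition,

$$\langle Nd_j,\widehat z_j-\overline x\rangle=\tfrac12\|z_j-\overline x\|_N^2-\tfrac12\|z_{j-1}-\overline x\|_N^2+\big(\gamma_j^{-1}-\tfrac12\big)\|d_j\|_N^2 .$$

Combining these relations, we get

$$\tfrac12\|z_j-\overline x\|_N^2+r_j+\gamma_j\|\widehat z_j-\overline x\|_M^2\le\tfrac12\|z_{j-1}-\overline x\|_N^2+\tfrac12\|d_j\|_N^2+\gamma_jD_j(z_{j-1}).$$

By (1.11), $\|z_j-\overline x\|_N$ converges, $\sum_jr_j<+\infty$ and $\|\widehat z_j-\overline x\|_M\to0$. Since $\|\widehat z_j-z_j\|_N\to0$ and $M+N=I_p$, the norm $\|\widehat z_j-\overline x\|$ converges. Convexity gives $\varphi(\widehat z_j)\le\max\{r_{j-1},r_j\}$, so

$$F(\widehat z_j)-F(\overline x)=\varphi(\widehat z_j)+\tfrac12\|\widehat z_j-\overline x\|_M^2\to0 .$$

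As in Proposition 1.2.3, $(\widehat z_j)$ converges to a solution. From now on, $\overline x$ denotes this limit.

Next we show that $t_j=(-1)^jd_j$ converges. Because $\gamma_j^{-1}+\gamma_{j+1}^{-1}=1$,

$$e_{j+1}-e_j=Nd_j-\frac{d_j+d_{j+1}}{\gamma_{j+1}} . \tag{1.13}$$

The inner product of this vector with $d_{j+1}$ is nonnegative. Hence

$$\|d_{j+1}\|^2\le\|d_j\|^2+2\gamma_{j+1}\|d_j\|_N\|d_{j+1}\|_N,$$

and (1.11) shows that $(t_j)$ is bounded.

Let $t$ be a cluster point of $(t_j)$. By (1.11), $Nt=0$. Along a subsequence of fixed parity, $\gamma_j$ is a constant $\gamma$ and $d_j\to d\in\{t,-t\}$. Along it,

$$z_{j-1}\to\overline x-\gamma^{-1}d,\qquad z_j\to\overline x+(1-\gamma^{-1})d .$$

Since $\varphi(z_j)\to0$, lower semicontinuity shows that $\varphi$ vanishes at both limits. Both $\gamma^{-1}$ and $1-\gamma^{-1}$ are at least $B$, so convexity gives $\varphi(\overline x\pm Bt)=0$. Then (1.12) yields $B|\langle e_j,t\rangle|\le r_j$ for every $j$.

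By (1.13) and $Nt=0$, it follows that $\sum_j|\langle t_{j+1}-t_j,t\rangle|<+\infty$. Thus $\langle t_j,t\rangle$ converges for every cluster point $t$. Two cluster points $t$ and $t'$ therefore satisfy $\langle t-t',t\rangle=\langle t-t',t'\rangle=0$, so they coincide.

Both $(\widehat z_j)$ and $(t_j)$ converge. Hence $x_{n+1}=z_{2n}=\widehat z_{2n}+(1-\gamma_2^{-1})t_{2n}$ converges. □

#### Proof of Corollary 1.3.4

*Proof.* (i) After rescaling, $h_1+h_2=\beta_+/(AB)$. If $\beta_+\ge1/2$, then (1.6) gives $AB>1/8$, so this quantity is less than $8$. If $\beta_+<1/2$, then $\psi(\beta_+)>0$ bounds it by $2/(1-\beta_+)<4$. Conversely, all choices with $AB>1/8$ and $\beta_+<1$ are minimizing, and they give values arbitrarily close to $8$.

(ii) The assumptions mean that $\beta_+<1$ and $\delta<\sigma$. The numbers $a=1/A$, $b=1/B$ and $\beta_+$ depend only on $(h_1,h_2)$, as do the objects of Proposition 1.3.5 and all constants below. Write $\beta=\beta_-$. It is enough to treat small $\beta$: for $\kappa$ in a bounded range, the claimed bound exceeds one if $C$ is large.

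Set $\rho_j=\frac12\|z_j-\overline x\|^2$ and $G_j=F(z_j)-F(\overline x)$. Strong convexity gives $G_j\ge\beta\rho_j$. Assume $b\beta\le1/2$, and let

$$\theta=\frac{(1-a\beta)(1-b\beta)}{1+b\beta}\ge\frac16 .$$

For the index $j\ge2$ of a long step, two applications of (1.4) give

$$\rho_{j+1}+aG_{j+1}\le\theta\rho_{j-1}+\tfrac b2\big(\|d_j\|^2+\|d_{j+1}\|^2\big).$$

Add (1.10) multiplied by $C_1\theta$, where $C_1=3b/(\varepsilon(1-\beta_+))$. Since $b\ge2$, we obtain

$$\rho_{j+1}+aG_{j+1}+\|d_{j+2}\|^2+C_1\theta V_{j+2}\le\theta(\rho_{j-1}+C_1V_j).$$

Now $V_{j+2}\le2G_{j+1}+\max_{[0,1]}|S|\,\|d_{j+2}\|^2$, and $0\le1+a\beta-\theta\le2(a+b)\beta$. So there is a constant $C_2$ such that

$$C_1(1+a\beta-\theta)V_{j+2}\le C_2\beta\big(G_{j+1}+\|d_{j+2}\|^2\big).$$

When $C_2\beta\le1$, the last two displays and $G_{j+1}\ge\beta\rho_{j+1}$ imply

$$(1+a\beta-C_2\beta^2)(\rho_{j+1}+C_1V_{j+2})\le\theta(\rho_{j-1}+C_1V_j).$$

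Thus $\rho_{j-1}+C_1V_j$ contracts by a factor $1-2(a+b)\beta+O(\beta^2)$ per period. Take square roots and use $(a+b)\beta=(h_1+h_2)/\kappa$. The iterates of the other parity obey the same rate, because $\mathcal T_j$ is Lipschitz continuous and fixes $\overline x$. □

## § 1.4 Arbitrary period with one long step

### 1.4.1 Notation

This section concerns the following family of steps.

**Assumption 1.4.1** *We have $m\ge2$ and $\gamma_1=\dots=\gamma_{m-1}=\gamma$, where $0<\gamma\le1/\beta_+$ and $\gamma\beta_-<1$.*

The last inequality excludes only the case $\gamma M=I_p$, in which the first step solves (1.1). Define

$$\nu=1-\gamma\beta_-,\qquad K_j=\sum_{i=0}^{j-1}\nu^{-i},\qquad K=K_{m-1},\qquad(\forall t\in\,]0,1[)\quad\xi(t)=\frac2t+\frac K{1-t}.$$

The convex function $\xi$ is minimal at $\sqrt2/(\sqrt2+\sqrt K)$. Let $t^*\in\,]0,1[$ be the projection of this number onto $[\gamma\beta_-,\gamma\beta_+]$, and set $\xi^*=\xi(t^*)$.

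### 1.4.2 Main results

**Theorem 1.4.2** *Consider Algorithm 1 under Assumption 1.4.1.*

*(i) If $\gamma_m<\gamma\xi^*$, the steps are minimizing.*

*(ii) If $\gamma=1/\beta_+$ and $\gamma_m\ge\gamma\xi^*$, the steps are not convergent.*

*In particular, if $\beta_-=0$ and $\gamma=1/\beta_+$, the steps are minimizing if and only if*

$$\gamma_m<\frac{(\sqrt2+\sqrt{m-1})^2}{\beta_+}.$$

It follows that two is the largest period for which the condition on $\chi$ is always sufficient.

**Corollary 1.4.3** *Let $m\ge3$ and $\beta_-=0$. The steps $(1,\dots,1,2m+2)/\beta_+$ satisfy $|\chi|<1$ on $]0,\beta_+]$, but they are not convergent.*

For example, take $F(u,v)=|v-u|+u^2/2$. Starting from $(m,m)$, the $m-1$ unit steps lead to $(1,1)$, and the step $2m+2$ leads to $(-m,-m)$.

### 1.4.3 Proofs

We rescale so that $\gamma=1$, and write $b=\gamma_m$. Then $0\preceq N\preceq\nu I_p$.

#### Preliminary results

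The first estimate covers a run of unit steps. It is a version for (1.1) of known constant-step estimates that retain a final gradient term; see [Teboulle and Vaisbourd, 2023].

**Proposition 1.4.4** *Suppose that $z_1,\dots,z_{m-1}$ are obtained from $z_0$ by unit steps. For $z\in\operatorname{dom}f$ and $1\le j\le m-1$,*

$$2K_j\big(F(z)-F(z_j)\big)\ge K_j^2\|d_j\|_N^2+\nu^{-j}\|z_j-z\|_N^2-\|z_0-z\|_N^2 . \tag{1.14}$$

*Proof.* From (1.2) and $\|\cdot\|^2\ge\nu^{-1}\|\cdot\|_N^2$, we have

$$2\big(F(z)-F(z_j)\big)\ge\|d_j\|_N^2+\nu^{-1}\|z_j-z\|_N^2-\|z_{j-1}-z\|_N^2 . \tag{1.15}$$

This proves (1.14) for $j=1$.

Let $j\ge2$ and assume (1.14) at rank $j-1$. By (1.3) and the Cauchy–Schwarz inequality, $\|d_j\|_N\le\nu\|d_{j-1}\|_N$. Add to the induction hypothesis $\nu^{1-j}$ times (1.15), and $K_{j-1}$ times (1.15) with $z$ replaced by $z_{j-1}$. The function values and the distances combine as in (1.14). The remaining terms are at least $\|d_j\|_N^2$ times

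$$\nu^{-2}K_{j-1}^2+\nu^{1-j}+(1+\nu^{-1})K_{j-1}.$$

This equals $K_j^2$, because $K_j=K_{j-1}+\nu^{1-j}=1+\nu^{-1}K_{j-1}$. □

#### Proof of Theorem 1.4.2

*Proof.* (i) Consider any long step, and shift the indices so that it leads from $z_{-1}$ to $z_0$. The increments $d_{-1}$ and $d_1,\dots,d_{m-1}$ then come from unit steps. We compare $z_{m-1}$ with a point inside the long step, namely

$$z=z_{-1}+\alpha d_0,\qquad\alpha=\frac2{t^*\xi^*},\qquad1-\alpha=\frac K{(1-t^*)\xi^*}.$$

Since $f$ is convex and $g$ is quadratic,

$$F(z)\le(1-\alpha)F(z_{-1})+\alpha F(z_0)-\tfrac12\alpha(1-\alpha)\|d_0\|_M^2 .$$

By (1.2), $F(z_0)\le F(z_{-1})-\|d_0\|^2/b+\frac12\|d_0\|_M^2$. Inserting these bounds in (1.14) with $j=m-1$ gives

$$F(z_{m-1})+\frac K2\|d_{m-1}\|_N^2\le F(z_{-1})-\frac\alpha b\|d_0\|^2+\frac{\alpha^2}2\|d_0\|_M^2+\frac{(1-\alpha)^2}{2K}\|d_0\|_N^2 .$$

On the other hand, (1.3) and Young's inequality give

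$$\frac{1-\alpha}b\|d_0\|^2\le(1-\alpha)\langle Nd_{-1},d_0\rangle\le\frac K2\|d_{-1}\|_N^2+\frac{(1-\alpha)^2}{2K}\|d_0\|_N^2 .$$

Adding the two inequalities, we find

$$F(z_{m-1})+\frac K2\|d_{m-1}\|_N^2\le F(z_{-1})+\frac K2\|d_{-1}\|_N^2-\frac{\|d_0\|^2}b+\langle d_0,\ell(M)d_0\rangle, \tag{1.16}$$

where $\ell(t)=\alpha^2t/2+(1-\alpha)^2(1-t)/K$. By the choice of $\alpha$,

$$\ell(t)=\frac1{\xi^*}-\frac{\xi'(t^*)}{(\xi^*)^2}(t-t^*).$$

The definition of $t^*$ gives $\xi'(t^*)(t-t^*)\ge0$ on $[\beta_-,\beta_+]$. Hence $\ell(M)\preceq I_p/\xi^*$.

Since $b<\xi^*$ and $F$ is bounded below, summing (1.16) over the periods shows that the long increments are square summable. By (1.3), $\|d_{j+1}\|\le C\|d_j\|$ for a constant $C$, so all the increments are square summable. Proposition 1.2.3 concludes.

(ii) Here $\beta_+=1$. Write $\mu=\beta_-=1-\nu$, and note that

$$\nu^{-(m-1)}=1+\mu K/\nu . \tag{1.17}$$

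As $\xi$ is continuous and tends to $+\infty$ at $1$, there is $t\in[t^*,1[$ with $b=\xi(t)$. If $t=\mu$, then (1.17) gives $\chi(\mu)=\nu^{m-1}(1-b\mu)=-1$, and Proposition 1.2.2 applies.

Suppose that $t>\mu$. We build a two-dimensional analogue of the Huber cycle in Remark 1.2.4. Choose $c>0$ such that

$$t=\frac{1+\mu c^2}{1+c^2},\qquad\text{so that}\qquad1-t=\frac{\nu c^2}{1+c^2}.$$

Let $e_+$ and $e_-$ be orthonormal eigenvectors of $M$ for the eigenvalues $1$ and $\mu$. Define $f(x)=|v-cu|+\langle H^\top y,x\rangle$ for $x=ue_++ve_-$, and $f=+\infty$ outside this plane. Then $0$ solves (1.1).

In the coordinates $(u,v)$, a step of size $h$ is the map $(u,v)\mapsto((1-h)u,(1-h\mu)v)$, followed by

$$(u,v)\mapsto(u+hc\omega,\ v-h\omega),\qquad\omega=\operatorname{proj}_{[-1,1]}\Big(\frac{v-cu}{h(1+c^2)}\Big).$$

In particular, a unit step sends $(u,v)$ to $(c,\nu v-1)$ whenever $\nu v-1\ge c^2$.

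Define $v_{m-1}=c^2$ and $v_{j-1}=(v_j+1)/\nu$ for $j=m-1,\dots,1$. All these numbers are at least $c^2$. By (1.17),

$$v_0=\nu^{-(m-1)}c^2+\frac K\nu=c^2+\frac K\nu(1+\mu c^2)=c^2(bt-1).$$

Starting from $x_1=(bt-1)(c,c^2)$, the unit steps therefore lead to $(c,c^2)$.

In the long step, $\omega=\nu c^2/(1+c^2)\in\,]0,1[$, so the second map acts as the orthogonal projection onto the line $v=cu$. This line contains $(c,c^2)$, and the Rayleigh quotient of $M$ on it is $t$. The long step thus produces $(1-bt)(c,c^2)=-x_1$. All the maps are odd, so $x_{n+1}=(-1)^nx_1$ with $x_1\ne0$. □

#### Proof of Corollary 1.4.3

*Proof.* Let $k=m-1\ge2$ and $b=2k+4$. Since $b\ge(\sqrt2+\sqrt k)^2$, Theorem 1.4.2(ii) shows that the steps are not convergent.

The polynomial $\chi(t)=(1-t)^k(1-bt)$ takes values in $[0,1[$ on $]0,1/b]$. On $[1/b,1]$, its modulus is maximal at $t=(b+k)/(b(k+1))$, where it equals

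$$\frac{2k+3}{k+1}\Big(\frac k{k+1}\Big)^k\Big(1-\frac1{2k+4}\Big)^k\le\frac73\cdot\frac49\cdot\exp(-1/4)<1 .$$

Hence $|\chi|<1$ on $]0,1]$. □

## Bibliography

J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.

H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2017.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

J. Bok and J. M. Altschuler. Accelerating proximal gradient descent via silver stepsizes. *Conference on Learning Theory*, 2025. arXiv:2412.05497.

P. L. Combettes and J.-C. Pesquet. Deep neural network structures solving variational inequalities. arXiv:1808.07526, 2018.

Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145:451–482, 2014.

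B. Grimmer. Provably faster gradient descent via long steps. *SIAM Journal on Optimization*, 34(3):2588–2608, 2024.

Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1):57–95, 2016.

[PFBS] *Periodic Forward-Backward Solver*. Chapter 1 of an unsigned, undated manuscript.

S. Setzer, G. Steidl, and J. Morgenthaler. A cyclic projected gradient method. *Computational Optimization and Applications*, 2013. doi: 10.1007/s10589-012-9525-4.

M. Teboulle and Y. Vaisbourd. An elementary approach to tight worst case complexity analysis of gradient based methods. *Mathematical Programming*, 201:63–96, 2023.

Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.

D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 32:243–255, 1953.

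G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6(1):89–108, 1968.
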